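# The Price of Dropping Monotonicity in Differentially-private Distributed Algorithms for Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private equilibrium computation without a mediator is usually analyzed for monotone games. We determine what accuracy remains when monotonicity is removed. We consider $m$ players with decisions in a cube of fixed dimension $d\ge2$ and convex costs whose gradients are Lipschitz in the aggregate. The players use independent randomness and require $\epsilon$-differential privacy, $\epsilon\le1$, against an observer of all messages. For large $M=m\epsilon^2$, the optimal Nash gap is $M^{-1/(d+1)}$ up to logarithmic factors. For strongly convex costs with a fixed modulus, at most a quarter of the Lipschitz constant, it is $M^{-\min\{1,2/(d-1)\}}$. We also find the whole transition between these rates. For quadratic costs, losing monotonicity leaves the exponent unchanged when $d\le3$, whereas an arbitrarily small fixed violation worsens it when $d\ge4$. The lower bounds allow unlimited interaction. They are matched by an algorithm in which each player discloses at most one randomized bit about its cost.

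## I. Introduction

In an aggregative game, each player's cost depends on its own decision and on the average decision. When no mediator is available, players learn this average by exchanging messages [2], and the messages can expose their costs. Differentially-private algorithms for this setting were given for strongly monotone games by Ye et al. [3]. Wang and Nedić [1] relaxed the assumption to strict monotonicity. Their model has independent noises, an adversary who sees every message, and one privacy budget for the entire execution.

One could hope to improve either the accuracy or the class of games. On accuracy there is no room: the exact convergence with a finite budget asserted in [1] is unattainable when a cost may change arbitrarily (Remark 3). Such obstructions are known for consensus [4] and summation [5]. This paper addresses the class of games. How much accuracy is lost if the monotonicity assumption is deleted, or only slightly relaxed?

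With a mediator, monotonicity is unnecessary. Cummings et al. [6] privately compute approximate equilibria of general aggregative games, with an error exponent that does not depend on $d$. The privacy lower bounds in [7] and [8] concern general large games and polymatrix games. Without privacy, finding a Brouwer fixed point at resolution $1/n$ takes order $n^{d-1}$ queries [9]–[11]. Two-party versions need communication exponential in the dimension at constant accuracy [12], [13], and communication bounds have been transferred to local privacy in [14]. These results do not determine the rate here. A player knows its entire cost function, and the price of learning about it depends on the spatial scale. To our knowledge, no rate was known for the non-monotone mediator-free problem.

**Contributions:** All results are for fixed $d\ge2$, $\epsilon\le1$ and large $M=m\epsilon^2$, under the normalization of Assumption 1.

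1. We determine the optimal Nash gap up to a factor $O(\log^5M)$, uniformly in the strong convexity modulus $\mu\in[0,1/4]$ (Theorems 1–3). The extreme cases are as follows.

   | Costs | Optimal gap, up to logarithms |
   |---|---|
   | $\mu=0$ | $M^{-1/(d+1)}$ |
   | fixed $\mu>0$, $d\le3$ | $M^{-1}$ |
   | fixed $\mu>0$, $d\ge4$ | $M^{-2/(d-1)}$ |

   A mediator achieves $O(\log M/M)$ in every row (Remark 1).

2. For quadratic costs with $\Lambda$-Lipschitz best responses, we find a threshold at $\Lambda=1$ (Theorem 4). Below it, the games are strongly monotone and the exponent is $1$ in every dimension. For every fixed $\Lambda\in(1,4]$, the exponent is $\min\{1,2/(d-1)\}$.

Sec. II formulates the problem. Sec. III presents the algorithm, and Sec. IV proves the lower bound. Sec. V treats nearly monotone games, and Sec. VI concludes.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\Pi_S$ for projection onto $S$. Logarithms are natural. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $d$ (and on $\Lambda$ in Sec. V). So does the meaning of "large $M$". The degree of a nonvanishing map from the boundary of a cube to $\mathbb R^d$ is the degree of its normalization to the sphere.

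## II. Problem Formulation and Preliminaries

### A. On Aggregative Games

Player $i$ chooses $x_i\in K=[-1,1]^d$ and pays $f_i(x_i,\bar x_{-i})$, where $\bar x_{-i}$ is the mean of the other decisions. Substituting $\bar x_{-i}=(m\bar x-x_i)/(m-1)$, with $\bar x$ the overall mean, gives the form used in [1].

**Assumption 1.** Each $f_i$ is continuously differentiable near $K\times K$ and $\mu$-strongly convex in its first argument, where $0\le\mu\le1/4$. On $K\times K$, its gradient $F_i$ in that argument satisfies
$$\|F_i\|_\infty\le3,\qquad \|F_i(z,w)-F_i(z,w')\|\le\|w-w'\|.$$

Let $\mathcal G_\mu$ be the class of these games. Up to normalization, $\mathcal G_0$ keeps the regularity conditions of [1] and omits the monotonicity of $\phi(x)=(F_i(x_i,\bar x_{-i}))_i$. Equilibria need not be unique, so we measure accuracy by
$$\operatorname{gap}(x)=\max_i\Big[f_i(x_i,\bar x_{-i})-\min_{z\in K}f_i(z,\bar x_{-i})\Big].$$

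The optimal rate will be $R$, where
$$\nu=\max\{\mu,M^{-1/(d+1)}\},\qquad R=\begin{cases}(M\nu^d)^{-1},&d\le3,\\ (M^2\nu^{d+3})^{-1/(d-1)},&d\ge3.\end{cases}\tag{1}$$
If $\nu>\mu$, then $R=\nu=M^{-1/(d+1)}$.

Put $\alpha=\sqrt{R\nu}$. Let $h=\nu$ for $d\le3$ and $h=\alpha$ for $d\ge4$. Substitution, together with $M\nu^{d+1}\ge1$, gives for large $M$
$$M^{-1/2}\le\alpha\le h\le\nu\le\tfrac14,\qquad M\alpha^2\nu^2=h^{3-d},\qquad \alpha^{1-d}\le M.\tag{2}$$
Here $\alpha$ is the precision needed in the aggregate, and $h$ is the spatial scale that is most expensive to learn.

### B. On Differential Privacy

An *algorithm* runs for an arbitrary finite number of steps. In each step, a sender determined by the past computes a message from its cost, its private random seed and the earlier messages. The seeds are independent, and messages lie in standard Borel spaces. The observation $\mathcal O$ consists of all messages and any public randomness. Finally, each player computes its decision from its cost, its seed and $\mathcal O$. As in [1], decisions are not observed.

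Our algorithms can run on any connected graph by forwarding messages. Our lower bounds let every player hear every message.

**Definition 1.** An algorithm is *$\epsilon$-differentially private* on a class of games if
$$\mathbb P[\mathcal O\in S]\le e^\epsilon\,\mathbb P'[\mathcal O\in S]$$
for every measurable $S$ and every two games in the class that differ in one player's cost. The *optimal gap* $\eta^*(\mathcal G)$ is the infimum of all $\eta$ for which such an algorithm attains $\operatorname{gap}(x)\le\eta$ with probability at least $0.9$ on every game in $\mathcal G$.

Each lower bound below uses finitely many games. It therefore also limits the asymptotic accuracy of an algorithm that runs forever, since we can stop that algorithm sufficiently late.

The following is a form of the information contraction known in local privacy; see [15].

**Lemma 1.** Fix an $\epsilon$-differentially private algorithm, a reference game and a set $S$ of players. Give each $i\in S$ a finite list of alternative admissible costs. Append the decisions of the players outside $S$ to $\mathcal O$, and let $Q$ be its law in the reference game.

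Suppose that each $i\in S$ independently switches to a listed cost $f_i'$ with probability $p$. The resulting law $P$ satisfies
$$\frac{dP}{dQ}=\prod_{i\in S}\ell_i(f_i',\mathcal O),\qquad \mathrm{KL}(P\|Q)\le4p^2M,$$
for functions $\ell_i$ that do not depend on the alternatives chosen for other players.

*Proof.* By induction on the steps, the seeds are conditionally independent given the past messages. The conditional law of each message or decision thus depends only on the past and on its author's cost. Consequently, the likelihood of $\mathcal O$ is a product with one factor per player.

Let $L_i$ be the ratio of player $i$'s factor under $f_i'$ to its factor under the reference cost. It does not depend on the appended decisions. Privacy makes all the laws involved equivalent to $Q$ and gives $e^{-\epsilon}\le L_i\le e^\epsilon$ almost surely. Averaging over the switches gives the product formula with $\ell_i=1-p+pL_i$. In particular, $|\ell_i-1|\le2p\epsilon$.

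Let $P_i$ be the law when player $i$ never switches. Then $dP=\ell_i\,dP_i$ and $\mathbb E_{P_i}\ell_i=1$. Hence
$$\mathbb E_P\log\ell_i\le\mathbb E_P(\ell_i-1)=\mathbb E_{P_i}(\ell_i-1)^2\le4p^2\epsilon^2.$$
Summing over $i$ finishes the proof. ∎

### C. On Information and Degree

The next lemma is the set-disjointness argument of Bar-Yossef et al. [16], in the form we need.

**Lemma 2.** For $a,b\in\{0,1\}^k$, let $P_{ab}$ be a law with density $A_aB_b$ with respect to a law $Q$, and suppose $\mathrm{KL}(P_{ab}\|Q)\le I$. Suppose an event has probability at least $0.8$ whenever $\sum_ja_jb_j=0$, and at most $0.6$ whenever $\sum_ja_jb_j=1$. Then $I\ge k/400$.

*Proof.* Independently for each $j$, let a fair coin $D_j$ select one of $a_j,b_j$. Set the selected entry to a fair bit $U_j$ and the other entry to zero. For the outcome $\omega\sim P_{ab}$, the mutual informations satisfy
$$I\ge\mathsf I(U;\omega\mid D)\ge\sum_j\mathsf I(U_j;\omega\mid D).$$

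Fix $j$ and the other coins $D_{-j}$. Let $P^{st}$ be the law of $\omega$ when $(a_j,b_j)=(s,t)$ and the other bits are averaged out. Its density again has the form $A^sB^t$. The Hellinger distance, defined by $\mathsf h^2(P,P')=1-\int\sqrt{dP\,dP'}$, therefore satisfies
$$\mathsf h(P^{10},P^{01})=\mathsf h(P^{00},P^{11}).$$

Since $\mathrm{KL}\ge2\mathsf h^2$, a fair bit selecting between two laws has mutual information at least half their squared Hellinger distance. The $j$th term, conditional on $D_{-j}$, is thus at least
$$\tfrac14\big[\mathsf h^2(P^{00},P^{10})+\mathsf h^2(P^{00},P^{01})\big]\ge\tfrac18\mathsf h^2(P^{00},P^{11})\ge\tfrac1{16}(0.2)^2.$$
The last step uses that total variation is at most $\sqrt2\,\mathsf h$. ∎

We also need to extend many maps simultaneously without creating zeros in their sums.

**Lemma 3.** Let $d\ge2$. Let $\{p_x\}$ and $\{q_y\}$ be finite families of continuous maps $\partial[0,1]^d\to\mathbb R^d$, and let $E$ be a set of pairs $(x,y)$. Suppose $p_x+q_y$ is nonvanishing and has degree zero for each pair in $E$. Then the maps extend continuously to $[0,1]^d$ so that all these sums remain nonvanishing.

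*Proof.* Regard the families as one map into a Euclidean space with coordinate blocks $p_x,q_y$. The map takes values in the complement $U$ of the subspaces $W_{xy}=\{p_x+q_y=0\}$, $(x,y)\in E$. We must show that it is null-homotopic in $U$.

Each $W_{xy}$ has codimension $d$, and any two meet in codimension $2d$. A generic filling of the given sphere therefore crosses the subspaces at finitely many points, each on a single subspace. The sphere is homologous in $U$ to a signed sum of small linking spheres at these points.

Each $W_{xy}$ stays connected when the other subspaces are removed, so its positively oriented linking spheres are all homologous. Their signed count is the degree of $p_x+q_y$, which is zero. Thus the map is null-homologous.

For $d\ge3$, general position shows that $U$ is $(d-2)$-connected, and the Hurewicz theorem finishes the proof.

For $d=2$, it suffices to show that $\pi_1(U)$ is abelian. Identify $\mathbb R^2$ with $\mathbb C$. Any three of the forms $p_x+q_y$ are linearly independent, because three edges of a bipartite graph form a forest. A generic plane section of the projectivized arrangement therefore consists of lines with no triple point. We use two classical theorems of Zariski:

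- The complement of a complex projective plane curve with only ordinary double points has abelian fundamental group [17].
- A generic plane section preserves the fundamental group of the complement of a projective hypersurface [18].

For nonempty $E$, the space $U$ is the product of $\mathbb C\setminus\{0\}$ and the projectivized complement. Hence $\pi_1(U)$ is abelian. ∎

## III. A Differentially-private Distributed Algorithm without Monotonicity

The algorithm searches for a fixed point of the average best response. It uses divide and conquer, as in [9], [10], and estimates values by multilevel sampling, as in [19]. Fine scales require many evaluations, but each player's best response varies little across them. The balance between these two effects makes dimension three critical.

Define
$$\tilde f_i(z,w)=f_i(z,w)+\tfrac{\nu-\mu}{2}\|z\|^2,\qquad b_i(w)=\arg\min_{z\in K}\tilde f_i(z,w),\qquad \Phi=\frac1m\sum_ib_i.$$
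Each $b_i$ is $(1/\nu)$-Lipschitz. Optimality of $b_i(v)$ and strong convexity give, for all $z,v,w\in K$,
$$\tilde f_i(b_i(v),w)-\tilde f_i(z,w)\le\|v-w\|\,\|z-b_i(v)\|-\tfrac\nu2\|z-b_i(v)\|^2\le\frac{\|v-w\|^2}{2\nu}.\tag{3}$$

Let $\Gamma_j$ be the grid in $K$ with mesh $h_j=2^{1-j}$. Let $J=O(\log M)$ be the first index with $h_J\le\alpha$. The *level-$j$ ancestor* $v^j$ of a point $v$ is obtained by rounding each coordinate down to $\Gamma_j$.

For $v\in\Gamma_j$, put $\Delta_{ij}(v)=b_i(v)-b_i(v^{j-1})$ if $j\ge1$, and $\Delta_{i0}(v)=b_i(v)$. Then
$$b_i(v)=\sum_{j=0}^J\Delta_{ij}(v^j)\quad(v\in\Gamma_J),\qquad \|\Delta_{ij}\|_\infty\le B_j:=\min\{2,\sqrt d\,h_j/\nu\}.$$

---

**Algorithm 1: Private multilevel search for an equilibrium**

Parameters: $\kappa=\tanh(\epsilon/2)$, $S_j=\lceil C_1h_j^{1-d}\rceil$ with $C_1$ from Lemma 4, and $r_j=1/(d(J+1)S_j)$. Ties are broken by a fixed rule.

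1. Each player independently draws and announces a ticket $(j,\ell,t)$, where $0\le j\le J$, $1\le\ell\le d$ and $1\le t\le S_j$. Each level-$j$ ticket has probability $r_j$.

2. To *read* $v\in\Gamma_J$, the players request those of its ancestors that have not yet been requested at their level. Suppose $w$ is the $t$th point requested at level $j$. Each holder $i$ of ticket $(j,\ell,t)$ sends a random sign with mean $\kappa[\Delta_{ij}(w)]_\ell/B_j$. Let $[\hat\Delta_j(w)]_\ell$ be the sum of these signs times $B_j/(\kappa mr_j)$. Set
$$\hat\Phi(v)=\Pi_K\Big[\sum_j\hat\Delta_j(v^j)\Big].$$
Between points already read, extend $\hat\Phi$ by multilinear interpolation.

3. Start with the cube $K$. At each stage $s=0,\dots,J-1$, split the current cube into $2^d$ equal subcubes and read all points of $\Gamma_J$ on their boundaries.
   - If $\hat\Phi$ has a fixed point on these boundaries, call it $u$ and go to step 4.
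   - Otherwise, move to a subcube on whose boundary $\mathrm{id}-\hat\Phi$ has nonzero degree.

   After the last stage, let $u$ be a fixed point of $\hat\Phi$ in the current cube.

4. Player $i$ plays $x_i=\sum_v\lambda_vb_i(v)$, where $\lambda_v$ are the interpolation weights of $u$ on $\Gamma_J$.

---

### A. Accuracy Analysis

**Lemma 4.** For a suitable $C_1=C_1(d)$, every execution finds $u$ and requests at most $S_j$ points at level $j$.

*Proof.* Since $\hat\Phi$ takes values in $K$, the map $\mathrm{id}-\hat\Phi$ either vanishes on $\partial K$ or has degree one there. Degree is additive over subcubes, so the search can always continue. The final cube is a cell of $\Gamma_J$ whose corners have been read. Nonzero degree gives a fixed point in it.

At a stage $s<j$, the points read lie in $3d$ coordinate sections of a cube of side $h_s$. They have at most $3d(2^{j-s}+1)^{d-1}$ ancestors at level $j$. All points read at stages $s\ge j$ lie in one cell of $\Gamma_j$, and have at most $2^d$ such ancestors. The total is $O(h_j^{1-d})$. ∎

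**Theorem 1.** Let $d\ge2$, $0<\epsilon\le1$, and let $M$ be large. On every game in $\mathcal G_\mu$, Algorithm 1 attains $\operatorname{gap}(x)\le CR\log^4M$ with probability at least $0.9$.

*Proof.* Generate each player's sign from one uniform random number drawn in advance. This defines its answer to every possible request.

For a fixed ticket and grid point, the sum in step 2 has $m$ independent terms. Each is bounded by one and has second moment $r_j$. The resulting estimate is unbiased for the corresponding coordinate of $\frac1m\sum_i\Delta_{ij}$.

The number of ticket–point pairs is polynomial in $M$. Use Bernstein's inequality, $\kappa\ge\epsilon/3$ and a union bound. With probability at least $0.9$, every possible level-$j$ estimate has error at most
$$CB_j(\omega_j+\omega_j^2),\qquad \omega_j=\log M\sqrt{h_j^{1-d}/M}.$$
This includes the estimates selected adaptively by the search.

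For $t\ge\alpha/2$, the function $\min\{1,t/\nu\}^2t^{1-d}$ is at most $Ch^{3-d}/\nu^2$. Indeed, it decreases above $\nu$ and equals $t^{3-d}/\nu^2$ below $\nu$. By (2), it follows that $B_j\omega_j\le C\alpha\log M$.

The $\omega_j$ grow geometrically, so (2) also gives $\sum_j\omega_j\le C\log M$. Summing the errors over the levels yields
$$\|\hat\Phi(v)-\Phi(v)\|\le C\alpha\log^2M$$
at every point read.

Now $u=\sum_v\lambda_v\hat\Phi(v)$ and $\bar x=\sum_v\lambda_v\Phi(v)$. Also $\|\bar x-\bar x_{-i}\|_\infty\le2/m$. Every $v$ with $\lambda_v>0$ therefore satisfies $\|v-\bar x_{-i}\|\le C\alpha\log^2M$.

By (3) and convexity, the gap for the costs $\tilde f_i$ is at most $C\alpha^2\log^4M/\nu=CR\log^4M$. Removing the regularization adds at most $d(\nu-\mu)/2\le dR/2$. ∎

### B. Privacy Analysis

**Theorem 2.** Algorithm 1 is $\epsilon$-differentially private.

*Proof.* Tickets do not depend on costs, and requests are determined by earlier messages. Given the past, a player's cost affects only the one sign it may send. Either value of that sign has probability between $(1-\kappa)/2$ and $(1+\kappa)/2$. The ratio of these bounds is $e^\epsilon$. ∎

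**Remark 1.** Suppose a mediator receives the costs and only its broadcast is observed. A variant of the grid search in [6] then attains gap $O(\log M/M)$ on $\mathcal G_0$.

To see this, interpolate unregularized best responses on a grid of mesh about $1/m$. Their average $\Phi$ is $O(m)$-Lipschitz and has a fixed point. Hence a grid of mesh about $m^{-2}$ contains a point with residual $\|\Phi(u)-u\|_\infty=O(1/m)$. One cost changes each residual by at most $2/m$. The exponential mechanism [20] therefore selects, with probability $0.9$, a point with residual $O(\log m/(\epsilon m))=O(\log M/M)$. The players use their interpolated responses, and the first inequality in (3), with $\nu=0$, bounds the gap.

## IV. A Matching Lower Bound

We encode a flow in the sum of two vector fields, so that approximate zeros occur only where flow conservation fails. We show that locating such a place requires much information. We then distribute the fields among a small fraction of the players, and Lemma 1 limits the information they can release.

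### A. Encoding a Flow in Two Fields

For $n\ge2$, divide $\Omega=[0,n]^d$ into closed unit cells, indexed by $v\in\{0,\dots,n-1\}^d$. A face is *inner* if two cells share it, and *outer* otherwise. Orient inner faces in the increasing coordinate direction.

Put $D=100d+1$, $q=2D+3$ and $\Sigma=\mathbb Z_q^{D+1}\times\mathbb Z_q$. Define
$$G\big((s,g),(s',g')\big)=\langle s,s'\rangle-g-g',$$
represented as an integer in $[-D-1,D+1]$.

Two labelings $X,Y$ of the inner faces by $\Sigma$ define the flow $\psi_e=G(X_e,Y_e)$ through each inner face $e$. Cell $0$ is *balanced* if its net outflow is one. Any other cell is balanced if its net outflow is zero. Write $\mathcal N(y)$ for the normal cone of $\Omega$ at $y$.

**Proposition 1.** There are $c_0>0$ and $C_0\ge1$, depending only on $d$, and smooth $C_0$-Lipschitz maps $H_X,H'_Y:\mathbb R^d\to K$ with the following properties. The first map is determined by $X$ and the second by $Y$. Whenever $\Pi_\Omega y$ lies in a balanced cell,
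$$\operatorname{dist}\big(H_X(y)+H'_Y(y),\,\mathcal N(\Pi_\Omega y)\big)\ge c_0.$$

*Proof.* We first construct continuous fields on $\Omega$.

*Outer faces.* Set $H_X=0$ and $H'_Y=-\mathbf 1$, except that on the outer faces of cell $0$ we set
$$H'_Y(y)=(1-2t)\mathbf 1-(1-t)y,\qquad t=\|y\|_\infty.\tag{4}$$
This equals $-\mathbf 1$ when $t=1$.

The sum never lies in $\mathcal N(y)$. The vector $-\mathbf 1$ belongs to the normal cone only at the origin, where (4) equals $\mathbf 1$. Suppose instead that (4) belonged to the cone at a point with $t>0$. A coordinate with $y_j=0$ would force $t\ge1/2$. A coordinate with $y_\ell=t$ would force $1-2t-t(1-t)=0$. These conditions are incompatible.

Let $\delta$ be the degree of (4) on the entire boundary of cell $0$.

*Inner faces.* Inside a face, choose disjoint closed balls $V_{\sigma\tau}$, indexed by $(\sigma,\tau)\in\Sigma^2$. Choose a continuous map $\chi_{\sigma\tau}$ from the face to the sphere of radius $\sqrt d$ that equals $-\mathbf 1$ outside $V_{\sigma\tau}$ and has degree $-\delta G(\sigma,\tau)$. Here the face is oriented as part of the boundary of its lower cell.

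Also choose a continuous function $\beta_\tau$ with values in $[1/4,1]$. It equals $1/4$ on the balls with second index $\tau$, and equals $1$ on the other balls and on the boundary of the face. If the face has labels $(\sigma,\tau)$, set
$$H_X=\tfrac14\sum_{\tau'}(\chi_{\sigma\tau'}+\mathbf 1),\qquad H'_Y=-\beta_\tau\mathbf 1.$$

On $V_{\sigma\tau}$ the sum equals $\chi_{\sigma\tau}/4$. Everywhere else on the face it has positive inner product with $-\mathbf 1$. It is therefore nonvanishing and contributes degree $-\delta G(\sigma,\tau)$. Use the same choices on all parallel faces.

*Cell interiors.* Adding the contributions of the faces shows that the sum has degree zero on the boundary of every balanced cell. Apply Lemma 3 to each cell. The two families are indexed by the possible restrictions of $X$ and $Y$ to its inner faces, and $E$ consists of the pairs that balance it. This extends each field using only its own labels, with a nonvanishing sum in every balanced cell.

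Cells with the same position relative to $\partial\Omega$ can use the same extensions. Thus only finitely many local fields occur, independently of $n$. They have a common bound and a common modulus of continuity. Since $\mathcal N$ has a closed graph, compactness gives a uniform positive distance from the sum to $\mathcal N$ on balanced cells.

Finally, scale both fields by the same constant so that they take values in $K$. Compose them with $\Pi_\Omega$, and mollify at a sufficiently small radius depending only on $d$. ∎

### B. The Information Needed to Locate an Unbalanced Cell

The proof below follows the deletion and routing arguments of [12], [21], with a permutation symmetry as in [22]. It masks the labels by a randomized encoding in the style of [23].

**Proposition 2.** Let $n\ge n_0(d)$. For all labelings $X,Y$, let $P_{XY}$ be a law with density $A_XB_Y$ with respect to a law $Q$, and suppose $\mathrm{KL}(P_{XY}\|Q)\le I$. Let $\hat y$ be a fixed function of the outcome. Suppose that, whenever exactly one cell is unbalanced, $\hat y$ is within $\ell_\infty$-distance one of that cell with probability at least $0.8$. Then
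$$I\ge(n^{d-1}-1)/400.$$

*Proof.* Let $V$ be the set of cells whose coordinates sum to zero modulo $n$, and let $N=|V|=n^{d-1}$. Any $d-1$ coordinates of a uniform element of $V$ are independent and uniform.

For $s,t\in V$, let $\mathsf r(s,t)$ be the unit flow along the path that changes coordinates $1,\dots,d$ from $s$ to $t$ in order. We say that $(s,t)$ *uses* the line in direction $\ell$ with fixed coordinates
$$(t_1,\dots,t_{\ell-1},s_{\ell+1},\dots,s_d),$$
even if this part of the path is empty. For independent uniform $s,t$, this line is uniform among the $N$ lines in direction $\ell$.

Call a permutation $\pi$ of $V$ *admissible* if every line is used by at most $D$ pairs $(v,\pi(v))$. The identity is admissible. Draw a uniform admissible $\pi$ and an independent uniform ordering $v_0,\dots,v_k$ of $V$, where $k=N-1$. For $a,b\in\{0,1\}^k$, define
$$\psi=\mathsf r(0,\pi(v_0))+\sum_{j=1}^k(1-a_jb_j)\,\mathsf r(v_j,\pi(v_j)).\tag{5}$$

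*Labeling the faces.* At most $D$ routes in the sum cross a given face $e$. Thus $|\psi_e|\le D+1$. Moreover, $\psi_e=\langle s,s'\rangle$ for vectors $s,s'$ of length $D+1$, where $s$ does not depend on $b$ and $s'$ does not depend on $a$. One coordinate carries the constant term, and the others carry the products $\pm a_jb_j$.

Independently for each face, draw uniform masks $\rho,\rho'\in\mathbb Z_q^{D+1}$ and $\rho''\in\mathbb Z_q$. Put
$$X_e=(s+\rho,\ \langle s,\rho'\rangle+\rho''),\qquad Y_e=(s'+\rho',\ \langle\rho,s'+\rho'\rangle-\rho'').$$
Then $G(X_e,Y_e)=\psi_e$. The first three components are jointly uniform, and $\psi_e$ determines the fourth. So, after averaging over the masks, the law of $(X,Y)$ depends only on $\psi$.

Now sample from $P_{XY}$ and include all the preceding random choices in the outcome. Given those choices, $X$ depends only on $a$ and $Y$ only on $b$. The resulting laws satisfy the product and divergence hypotheses of Lemma 2. Let $\mathcal E$ be the event that $\hat y$ is within distance one of cell $v_0$.

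*No intersection.* If all $a_jb_j$ vanish, (5) sends one unit from $0$ to $v_0$. The only unbalanced cell is $v_0$, so $\mathbb P[\mathcal E]\ge0.8$.

*One intersection.* Suppose $a_jb_j=1$ for exactly one $j$. Exchange the values $\pi(v_0)$ and $\pi(v_j)$, and also exchange $v_0$ and $v_j$ in the ordering. This operation is an involution and leaves (5) unchanged.

The new permutation is admissible unless $(v_0,\pi(v_j))$ or $(v_j,\pi(v_0))$ uses a line already used at least $D-1$ times. In each direction, such lines form a fraction at most $1/(100d)$. Given $\pi$, each of these two pairs is uniform on $N(N-1)$ of the $N^2$ possible pairs. Admissibility therefore fails with probability at most $0.04$.

Also, $\|v_0-v_j\|_\infty\le3$ has probability at most $7^d/(N-1)$, which is at most $0.06$ for $n\ge n_0$.

Outside these two exceptions, the involution pairs equally likely choices under which $\hat y$ has the same law. Their two target cells cannot both be within distance one of $\hat y$. Hence $\mathbb P[\mathcal E]\le0.5+0.04+0.06=0.6$. Lemma 2 completes the proof. ∎

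### C. Construction of the Games

**Theorem 3.** For every $d\ge2$ there are $c,C,M_0>0$ such that, for all $0<\epsilon\le1$, $0\le\mu\le1/4$ and $M=m\epsilon^2\ge M_0$,
$$\frac{cR}{\log M}\le\eta^*(\mathcal G_\mu)\le CR\log^4M.$$

*Proof.* Theorems 1 and 2 give the upper bound. Suppose that a private algorithm attains gap $\eta=c_*R/\log M$, for a small constant $c_*$ to be chosen. The constants in $O(\cdot)$ below do not depend on $c_*$. Set
$$n=n_0\lceil1/h\rceil,\qquad p=\frac{\alpha\nu}{100h},\qquad \gamma=\frac1{2C_0n\nu},\qquad y(w)=2n\big(w+\tfrac14\mathbf 1\big).$$
By (2),
$$\gamma\le\tfrac12,\qquad \frac{M^{-1/2}}{100}\le p\le\nu,\qquad c\alpha\le p\gamma\le\alpha,\qquad n\alpha\le2n_0.\tag{6}$$

Form two groups $A,B$ of $m_0=\lfloor m/4\rfloor$ players each. Call the remaining players *trackers*.

*Part I: The trackers approximately reproduce the aggregate.* Put $\vartheta=(m-2m_0)/m\in[1/2,1]$. Partition $[-\vartheta,\vartheta]$ into intervals of length $2/m$, and assign their midpoints $t_i$ to the trackers. Tracker $i$ has cost
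$$\tfrac\nu2\|z\|^2-\langle w-t_i\mathbf 1,z\rangle.$$
Its best response in coordinate $\ell$ is $\operatorname{clip}((w_\ell-t_i)/\nu)$, where $\operatorname{clip}=\Pi_{[-1,1]}$. Define
$$T(r)=\frac12\int_{-\vartheta}^{\vartheta}\operatorname{clip}\Big(\frac{r-t}{\nu}\Big)\,dt,\tag{7}$$
and apply $T$ to vectors coordinatewise.

This function is continuously differentiable, satisfies $0\le T'\le1$, and equals the identity on $[-1/4,1/4]$. The map $y$ takes $[-1/4,1/4]^d$ onto $\Omega$. Consequently, for every $u$,
$$u-T(u)\in\mathcal N(\Pi_\Omega y(u)),\qquad \Pi_\Omega y(T(u))=\Pi_\Omega y(u).\tag{8}$$

Consider a profile with gap at most $\eta$. Put $u=\bar x$, and let $\hat u$ be the sum of the trackers' decisions divided by $m$. We have $\|\bar x_{-i}-u\|_\infty\le2/m\le\nu$. By monotonicity of $\operatorname{clip}$ and a Riemann sum, exact best responses would give $\hat u=T(u)+O(1/m)$.

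To account for the gap, fix a coordinate $\ell$. At most $5\nu m$ trackers have $|u_\ell-t_i|\le4\nu$. By strong convexity, each deviates from its best response by at most $\sqrt{2\eta/\nu}$.

Every other tracker has its best response at an endpoint, where its cost has slope at least $|u_\ell-t_i|/2$ in magnitude. It deviates by at most $2\eta/|u_\ell-t_i|$. Summing these bounds gives
$$\hat u=T(u)+O\big(\sqrt{\eta\nu}+\eta\log M+1/m\big).\tag{9}$$

*Part II: The two groups supply the fields.* Each player in $A\cup B$ is independently *active* with probability $p$, and *idle* otherwise.

An idle player has cost $\frac\nu2\|z\|^2+2\langle\mathbf 1,z\rangle$ in group $A$, and $\frac\nu2\|z\|^2-2\langle\mathbf 1,z\rangle$ in group $B$. Its decision is within $O(\eta)$ of $-\mathbf 1$ or $\mathbf 1$, respectively.

An active player has cost $\frac\nu2\|z-g(w)\|^2$, where $g$ is
$$g_A(w)=-\mathbf 1+\gamma\big(\mathbf 1+H_X(y(w))\big)\quad\text{or}\quad g_B(w)=\mathbf 1-\gamma\big(\mathbf 1-H'_Y(y(w))\big),$$
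according to its group. Both maps take values in $K$ and are $(1/\nu)$-Lipschitz. All the costs therefore satisfy Assumption 1.

By (6) and Chebyshev's inequality, with probability at least $0.9$ each group has $pm_0(1\pm M^{-1/8})$ active players. Each active decision equals $g(u)+O(\sqrt{\eta/\nu}+1/(\nu m))$. Since $p\le\nu$, these errors contribute $O(\sqrt{\eta\nu}+1/m)$ to the aggregate.

Put $\zeta=\sqrt{c_*}+M^{-1/8}$. Adding the contributions of the two groups cancels their constant terms, up to the fluctuation in the numbers of active players. Together with (9), this shows that with probability at least $0.8$,
$$u-T(u)=\frac{p\gamma m_0}{m}\big(H_X+H'_Y\big)(y(u))+O(\zeta\alpha),\qquad \hat u=T(u)+O(\zeta\alpha).\tag{10}$$

*Part III: The algorithm locates an unbalanced cell.* The coefficient of the fields in (10) is at least $c\alpha$. Choose $c_*$ small and $M_0$ large. Then (8), (10) and Proposition 1 imply that $\Pi_\Omega y(u)$ lies in no balanced cell.

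By (6) and (8), the point $\hat y=\Pi_\Omega y(\hat u)$ is within distance one of $\Pi_\Omega y(u)$. Thus the trackers' decisions solve the location problem of Proposition 2.

Apply Lemma 1 with $S=A\cup B$ and the all-idle game as reference. The factors for $A$ depend only on $X$, and those for $B$ only on $Y$. Proposition 2 and (2) now give
$$\frac{h^{1-d}}{800}\le\frac{n^{d-1}-1}{400}\le4p^2M=\frac{h^{1-d}}{2500},$$
a contradiction. ∎

**Remark 2.** Under Assumption 1 with $\mu=0$, a small gap $\eta$ requires $\epsilon^{-2}\eta^{-(d+1)}$ players, up to logarithmic factors. There are $\eta^{-(d-1)}$ cells' worth of information to learn, and each unit costs $(\epsilon\eta)^{-2}$ players. With a mediator, about $(\epsilon\eta)^{-1}$ players suffice.

## V. Extension to Nearly Monotone Games

We now show that, for $d\ge4$, the loss in accuracy does not require a large violation of monotonicity. For $0<\Lambda\le4$, let $\mathcal Q_\Lambda\subset\mathcal G_{1/4}$ consist of the games with
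$$f_i(z,w)=\tfrac18\|z-g_i(w)\|^2.$$
Here $g_i$ is continuously differentiable near $K$, maps $K$ into $K$, and is $\Lambda$-Lipschitz on $K$. The map $x\mapsto(\bar x_{-i})_i$ is nonexpansive, so
$$\langle\phi(x)-\phi(x'),x-x'\rangle\ge\tfrac{1-\Lambda}{4}\|x-x'\|^2.$$
These games are strongly monotone when $\Lambda<1$. When $\Lambda>1$, they violate monotonicity by a constant of at most $(\Lambda-1)/4$.

**Theorem 4.** Fix $d\ge2$ and $\Lambda\in(0,4]$ with $\Lambda\ne1$. For $0<\epsilon\le1$ and large $M$,
$$cM^{-\beta}\le\eta^*(\mathcal Q_\Lambda)\le CM^{-\beta}\log^4M,\qquad \beta=\begin{cases}1,&\Lambda<1\text{ or }d\le3,\\ 2/(d-1),&\Lambda>1\text{ and }d\ge4.\end{cases}$$

*Proof.* *Part I: Upper bounds.* For $\Lambda>1$, use Theorems 1 and 2 with $\mu=1/4$.

For $\Lambda<1$, start from $u^0=0$ and run $L=\lceil\log M/(1-\Lambda)\rceil$ rounds. In round $k$, each player sends $g_i(u^k)$ plus independent Laplace noise of scale $2dL/\epsilon$ in each coordinate. Let $u^{k+1}$ be the projection onto $K$ of the mean message. This is $\epsilon$-differentially private by composition.

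If $u^*$ is the fixed point of $\frac1m\sum_ig_i$, contraction gives $\mathbb E\|u^L-u^*\|\le C\log M/\sqrt M$. By Markov's inequality, playing $x_i=g_i(u^L)$ gives gap $O(\log^2M/M)$ with probability at least $0.9$.

*Part II: The lower bound $c/M$.* This is the summation obstruction of [5]. Put $\lambda=\min\{\Lambda,1/2\}$ and $g_i(w)=\theta_i\mathbf 1/2+\lambda w$, where $\theta_i\in\{0,1\}$ and $\theta_1=0$.

A gap of at most $\eta$ implies $x_i=g_i(\bar x_{-i})+O(\sqrt\eta)$. Averaging these relations and then using the one for player 1 gives
$$x_1=\frac{\lambda\bar\theta}{2(1-\lambda)}\mathbf 1+O(\sqrt\eta+1/m),$$
where $\bar\theta$ is the mean of the $\theta_i$.

Compare $\theta=0$ with the distribution in which each $\theta_i$, $i\ne1$, independently equals one with probability $p=1/(10\sqrt M)$. In the second case, $\bar\theta\ge p/2$ with probability at least $0.9$. If $\eta\le c/M$ with $c$ small, the two laws of $x_1$ have total variation distance at least $0.7$. Lemma 1 and Pinsker's inequality bound this distance by $\sqrt{2p^2M}<0.15$, a contradiction.

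*Part III: The lower bound for $\Lambda>1$ and $d\ge4$.* Take $T$ from (7) with $\vartheta=1/2$ and $\nu=1/4$, so that $|T|\le1/2$. Put
$$n=\big\lceil(4000M)^{1/(d-1)}\big\rceil,\qquad \gamma=\frac{\min\{\Lambda-1,1\}}{2C_0n},$$
and define $y(\cdot)$ as before.

Form two groups of $m_0=\lfloor(m-1)/2\rfloor$ players, leaving out player 1. Give the groups the maps $T+\gamma H_X\circ y$ and $T+\gamma H'_Y\circ y$, respectively. Give every remaining player the map $T$. This game belongs to $\mathcal Q_\Lambda$.

At a profile with gap at most $\eta$, the aggregate $u$ satisfies
$$u-T(u)=\frac{\gamma m_0}{m}(H_X+H'_Y)(y(u))+O(\sqrt\eta+1/m),\qquad x_1=T(u)+O(\sqrt\eta+1/m).$$
We have $n/m\to0$ as $M\to\infty$. Suppose $\eta\le c/n^2$ with $c$ small. By (8) and Proposition 1, the point $\hat y=\Pi_\Omega y(x_1)$ then solves the location problem of Proposition 2.

Apply Lemma 1 with $p=1$, with $S$ the union of the groups, and with the reference game in which every $g_i$ equals $T$. We obtain $(4000M-1)/400\le4M$, which is false. Hence $\eta^*(\mathcal Q_\Lambda)\ge c/n^2$, as required. ∎

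**Remark 3.** The games in Part II satisfy Assumptions 1 and 2 of [1]. They satisfy its Assumption 5 once their gradients are truncated away from $K\times K$. An algorithm with budget $\epsilon$ that converged exactly on them could be stopped with gap below $c/M$.

The joint guarantee in Theorem 2 of [1] therefore cannot hold under the adjacency relation defined there. Its sensitivity calculation treats the unperturbed estimates as equal in adjacent games, although only the perturbed estimates are observed. This remark concerns the September 2022 version and does not contest its convergence theorem. Narrower adjacency relations, such as requiring costs to agree near the equilibrium, are outside our scope.

## VI. Conclusions

We have determined, up to logarithmic factors, the best Nash gap that pure differential privacy permits in convex aggregative games with independent noises and no mediator. In fixed dimension $d\ge2$, removing monotonicity gives the rate $(m\epsilon^2)^{-1/(d+1)}$. A fixed amount of strong convexity restores the rate $(m\epsilon^2)^{-1}$ for $d\le3$. For $d\ge4$, that rate is lost as soon as the Lipschitz constant of quadratic best responses exceeds one. The exact logarithmic factors, the dependence of the constants on $d$, and the boundary case $\Lambda=1$ for $d\ge4$ are not settled here.
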